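# Density of reflection resonances in the weakly disordered Anderson model in two and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute in closed form the density of complex resonance poles for a thick slab of the Anderson model in any dimension $d\ge2$, with one face attached to an ideal lead. The result is proved for small disorder strength $\lambda$, at non-critical energies inside the band, for i.i.d. sub-Gaussian site potentials with a bounded density. It is uniform in the size of the slab once all its sides exceed $\lambda^{-3}$. It covers the widths $\lambda^{2+\epsilon}\le\Gamma\le\lambda^{2-\epsilon}$ for a small $\epsilon>0$, a range which extends on both sides of the elastic scattering rate. The density is self-averaging, equals a single integral of a Fermi-surface average, and describes the whole crossover from a $\Gamma^{-3/2}$ law to a $\Gamma^{-2}$ law. We also find the limiting density of reflection eigenvalues for absorption comparable to the scattering rate, and a sum rule relating the resonance density to the absorbed flux. The proof rests on a conservation law: as a function of depth, a suitable averaged Green function obeys an approximate Lax equation.

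## 1. Introduction

### 1.1 The Anderson model at weak disorder

The standard model of a quantum particle in a random medium is the Anderson Hamiltonian [1]
$$H=H_0+\lambda V,\tag{1}$$
where $H_0$ is the adjacency operator of the cubic lattice. We take the site potentials $V_{\mathbf r}$ to be i.i.d., with mean zero, variance one, a bounded density, and $\langle e^{tV_{\mathbf r}}\rangle\le e^{Ct^2}$ for real $t$. Angular brackets denote the disorder average. The Gaussian and uniform laws are both allowed.

The free dispersion relation is $e(\mathbf k)=2\sum_{j=1}^d\cos k_j$. Throughout the paper we fix $d\ge2$ and an energy $E\in(-2d,2d)$ which is not a critical value of $e$, that is, $E\notin 2d+4\mathbb Z$. The density of states and the Fermi-surface average are
$$\nu=\int\frac{d\mathbf k}{(2\pi)^d}\,\delta(E-e(\mathbf k)),\qquad \langle f\rangle_{\rm F}=\frac1\nu\int\frac{d\mathbf k}{(2\pi)^d}\,\delta(E-e(\mathbf k))f(\mathbf k).\tag{2}$$
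Up to sign, $u=2\sin k_1$ is the velocity along the first axis. We put
$$\Gamma_0=\pi\nu\lambda^2,\qquad D=\frac{\langle u^2\rangle_{\rm F}}{2\Gamma_0},\qquad \mu=\pi\nu\langle|u|\rangle_{\rm F}.\tag{3}$$
Here $2\Gamma_0$ is the elastic scattering rate, $D$ is the classical diffusion constant, and $\mu$ is the number of open channels per site of a cross-section.

In one dimension, localization sets in after a few collisions. For $d\ge2$ and small $\lambda$, the motion is first diffusive. This has been proved up to times $\lambda^{-2-\epsilon}$ by Erdős, Salmhofer and Yau for $d\geq3$ [2], and in a time-averaged sense by Black, Drogin and Hernández for $d\ge2$ [3]. These works concern the transport of intensity. We ask instead where the scattering poles of an open sample lie.

### 1.2 Wave scattering from a disordered slab

Consider the sites $\mathbf r=(x,\mathbf y)$ with $x\le L$ and $\mathbf y\in(\mathbb Z/W\mathbb Z)^{d-1}$, so that each layer has $n=W^{d-1}$ sites. The layers $1\le x\le L$ form the disordered sample, which is closed at its far end. The layers $x\le0$ form an ideal lead, in which $V=0$. Let $H_{\rm in}$ be the restriction of $H$ to the sample, and let $P$ restrict a wave function to the layer $x=1$.

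For a transverse momentum $p$ and a complex energy $z=\mathcal E+i\eta$ with $\eta>0$, define $\zeta_p(z)$ by
$$\zeta_p+\zeta_p^{-1}=z-e_\perp(p),\qquad|\zeta_p|<1,\qquad e_\perp(p)=2\sum_j\cos p_j.\tag{4}$$
Then $v_p=-2\operatorname{Im}\zeta_p$ lies in $(0,2)$. Let $\Sigma(z)$ and $v$ be the $n\times n$ matrices which are diagonal in $p$ with entries $\zeta_p$ and $v_p$. Eliminating the lead, one finds that the resolvent of $H$, restricted to the sample, is
$$G(z)=\big(z-H_{\rm in}-P^\dagger\Sigma(z)P\big)^{-1}.\tag{5}$$

The only branch points of $\Sigma$ are the real thresholds $e_\perp(p)\pm2$. Continue $\Sigma$ across the real axis at $E$, or immediately to the right of $E$ if $E$ is a threshold. This gives a function $\Sigma_*$ which is holomorphic in the lower half-plane. The *resonances* $E_j=\mathcal E_j-i\Gamma_j$ are the poles of the continued resolvent on this sheet. We count them as the zeros, with multiplicity, of
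$$\mathcal D(\omega)=\det\big(\omega-H_{\rm in}-P^\dagger\Sigma_*(\omega)P\big),\qquad\operatorname{Im}\omega<0.\tag{6}$$
Our results also hold for the *parametric resonances* used in numerical work, which correspond to the constant choice $\Sigma_*=\Sigma(E+i0)$.

The reflection matrix at absorption rate $\eta$ is
$$R(z)=1-i\sqrt v\,\mathcal G\sqrt v,\qquad \mathcal G=PG(z)P^\dagger.\tag{7}$$
The eigenvalues $r_1,\dots,r_n\in[0,1]$ of $RR^\dagger$ are called reflection eigenvalues.

### 1.3 Density of resonances

In one dimension, narrow resonances have a density proportional to $1/\Gamma$, and Klopp has analysed their statistics rigorously [4]. Fyodorov and Meibohm [5], building on [6, 7], expressed the resonance density through the mean logarithm of the reflection coefficient at complex energy. For a weakly disordered half-line they obtained an explicit formula connecting the $\Gamma^{-1}$ law with a $\Gamma^{-2}$ tail. Finite chains were studied further in [8]. Controlled results in higher dimensions are listed in [5] as a largely open problem.

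For diffusive systems a $\Gamma^{-3/2}$ law was observed numerically, and explained heuristically, in [9] and later in two and three dimensions [10, 11]. Fyodorov, Skvortsov and Tikhonov [7] derived it for quasi-one-dimensional wires within the nonlinear sigma model; see also [12]. That derivation assumes a contact much smaller than the mean free path.

Reflection eigenvalues with absorption are known exactly for wires with isotropic mixing of the channels [13, 14], and a related exact solution for matrix-valued white noise is given in [15]. For local disorder, Gaspard and Goetschy [16] used the replica method to derive a nonlinear matrix transport equation for transmission eigenvalues. They solved it numerically, and analytically in the quasiballistic limit.

Here we determine the resonance density for the Anderson model itself. Define
$$T(s)=\Big\langle\frac{u^2}{u^2+s^2}\Big\rangle_{\rm F},\qquad s>0.\tag{8}$$
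This function decreases from $1$ to $0$, and we write $T^{-1}$ for its inverse function. The density of resonances per site of the open face turns out to be
$$\boxed{\ \rho(\Gamma)=\frac{\nu}{2\pi\Gamma}\int_0^\infty\frac{T(s)\,ds}{\Gamma+\Gamma_0T(s)}\ }\tag{9}$$
By Fubini's theorem, its integrated form is
$$\mathcal N(\Gamma)=\int_\Gamma^\infty\rho(\Gamma')\,d\Gamma'=\frac{\nu}{2\pi\Gamma_0}\int_0^\infty\ln\Big(1+\frac{\Gamma_0T(s)}{\Gamma}\Big)ds=\frac\nu{2\pi}\int_0^1\frac{T^{-1}(t)\,dt}{\Gamma+\Gamma_0t}.\tag{10}$$

**Theorem 1.** *Let $d$, $E$ and the law of $V_{\mathbf r}$ be as in Sec. 1.1. There is $\epsilon>0$ such that, for every $\varphi\in C_c^2(\mathbb R\times(0,\infty))$ and all sufficiently small $\lambda$,*
$$\Bigg\langle\bigg|\frac1n\sum_j\varphi\Big(\frac{\mathcal E_j-E}\gamma,\frac{\Gamma_j}\gamma\Big)-\iint\varphi\Big(\frac{\mathcal E-E}\gamma,\frac\Gamma\gamma\Big)\rho(\Gamma)\,d\mathcal E\,d\Gamma\bigg|\Bigg\rangle\le\lambda^\epsilon,\tag{11}$$
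*uniformly in $W,L\ge\lambda^{-3}$ and $\lambda^{2+\epsilon}\le\gamma\le\lambda^{2-\epsilon}$.*

We have $\int_0^\infty T\,ds=\frac\pi2\langle|u|\rangle_{\rm F}$, and $s^2T(s)$ increases to $\langle u^2\rangle_{\rm F}$. Formula (9) therefore gives
$$\rho(\Gamma)\sim\nu\sqrt{\frac D8}\;\Gamma^{-3/2}\quad(\Gamma\ll\Gamma_0),\qquad\qquad\rho(\Gamma)\sim\frac{\mu}{4\pi\Gamma^2}\quad(\Gamma\gg\Gamma_0).\tag{12}$$
For a nonzero $\varphi\ge0$ the main term in (11) is at least of order $\lambda^{\epsilon/2}$. The theorem thus gives asymptotics with vanishing relative error in both regimes and throughout the crossover. There is no upper bound on $W$ or $L$, so the sample may grow to a half-space before $\lambda\to0$.

**Theorem 2.** *Under the same assumptions, fix $y>0$ and let $z=E+i\eta$ with $\eta=y\Gamma_0$. Let $\psi$ be continuous on $[0,1]$ with $\psi(1)=0$. As $\lambda\to0$ with $W,L\ge\lambda^{-3}$,*
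$$\frac1n\sum_{a=1}^n\psi(r_a)\longrightarrow2\nu\int_0^1\psi\Big(\frac t{t+y}\Big)\,T^{-1}(t)\,dt\tag{13}$$
*in probability. In particular,*
$$\frac1n\operatorname{tr}(1-RR^\dagger)\longrightarrow4\pi\eta\,\mathcal N(\eta),\tag{14}$$
*where the right-hand side depends on $y$ but not on $\lambda$.*

By (14), the limiting resonance density can be recovered from the total absorbed flux alone. To our knowledge, (9) and (13) are new even as non-rigorous predictions.

Section 2 reduces the problem to the singular values of $R$. Section 3 derives the conservation law and proves both theorems. The appendices contain three technical estimates.

## 2. From the reflection matrix to the density of complex poles

We first give a matrix version of the relation between poles and reflection used in [5–7]. Equation (5) implies
$$G^\dagger-G=iG^\dagger(2\eta+P^\dagger vP)G,\qquad 1-RR^\dagger=2\eta\sqrt v\,PGG^\dagger P^\dagger\sqrt v.\tag{15}$$
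In particular, $R$ is a contraction.

To count the zeros of (6) exactly we modify $R$ slightly. Let $w$ be diagonal in $p$, with $\operatorname{Re}w_p\ge0$, and set
$$iw^2=\Sigma_*(\bar z)^\dagger-\Sigma(z),\qquad\tilde R=1-iw\,\mathcal G\,w.\tag{16}$$
From $\det(1+AB)=\det(1+BA)$ we obtain $\det\tilde R(z)=\overline{\mathcal D(\bar z)}\,\det G(z)$. The second factor is holomorphic and has no zeros in the upper half-plane. At a fixed $z$ the first factor is a nonzero polynomial in $V$, so almost surely it does not vanish identically. Hence, in the sense of distributions,
$$\frac1n\sum_j\delta(\mathcal E-\mathcal E_j)\,\delta(\eta-\Gamma_j)=\frac1{4\pi}\big(\partial_{\mathcal E}^2+\partial_\eta^2\big)\tilde F,\qquad\tilde F=\frac1n\ln\det\tilde R\tilde R^\dagger.\tag{17}$$

Suppose $|z-E|\le1$. On either sheet, $|\zeta_p'(\omega)|\le C|(\omega-e_\perp(p))^2-4|^{-1/2}$ for $|\omega-E|\le1$. Integrating from $E$ to $z$ and to $\bar z$ gives
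$$|w_p-\sqrt{v_p}|^2\le|w_p^2-v_p|\le\|\Sigma_*(\bar z)-\Sigma(z)\|\le C|z-E|^{1/2}.$$
With $\|\cdot\|_1$ denoting the trace norm, it follows that
$$\|\tilde R-R\|_1\le C|z-E|^{1/4}\|\mathcal G\|_1.\tag{18}$$

As in Girko's method for non-Hermitian matrices [17], we regularize the logarithm. For $0<c\le1$ put
$$F_c=\frac1n\ln\det\big(c+(1-c)RR^\dagger\big),\qquad J(c)=\partial_c\langle F_c\rangle=\frac1n\Big\langle\operatorname{tr}\frac{1-RR^\dagger}{c+(1-c)RR^\dagger}\Big\rangle.\tag{19}$$
The function $t\mapsto\ln(c+(1-c)t^2)$ has Lipschitz constant at most $c^{-1/2}$. We shall combine this with Mirsky's inequality [18]: the $\ell^1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference.

The regularization will be removed by the following bound, proved in Appendix A.

**Lemma 3.** *For $|z-E|\le1$ and $t>0$, the mean number of singular values of $\tilde R$ in $[0,t]$ is at most $Cnt/\lambda$.*

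The main task is therefore to compute $J(c)$.

## 3. Conservation-law approach for the thick slab

From now on $W,L\ge\lambda^{-3}$. We use a control parameter $K$ and assume
$$\ln(1/\lambda)\le K\le\lambda^{-\epsilon_0},\qquad|z-E|\le K\lambda^2,\qquad\eta\ge\lambda^2/K,\qquad 1/K\le c\le1.\tag{20}$$
We use three conventions for error terms.

- We write $A\prec B$, or $A=O_\prec(B)$, if $\|A\|\le K^CB$ for all sufficiently small $\lambda$.
- We call $A$ *small* if $A\prec\lambda^b$ for some $b>0$.
- We call $A$ *negligible* if it is bounded by $\lambda^{-C}e^{-K^2/C}$. Such terms are below every power of $\lambda$ and will be dropped.

The constants and the threshold for $\lambda$ depend only on $d$, $E$ and the law of $V_{\mathbf r}$. We start with $\epsilon_0=1/100$. Twice we shall apply an estimate with $K$ replaced by $K\lambda^{-b'}$, taking $b'>0$ so small that the error remains small. Each time, $\epsilon_0$ is lowered accordingly.

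### 3.1 The doubled Green function

Following an idea of Nazarov [19], we encode $c$ as a rotation between retarded and advanced components. Write $c=\cos^2(\theta/2)$ with $0\le\theta<\pi$, and let $\Lambda_\theta=\sigma_3\cos\theta+\sigma_1\sin\theta$, where $\sigma_1,\sigma_3$ are Pauli matrices. On $\mathbb C^2$-valued wave functions define
$$\mathbb G=(\mathcal E+i\eta\Lambda-H)^{-1},\qquad\Lambda(x)=\begin{cases}\sigma_3,&x\le0,\\ \Lambda_\theta,&x\ge1.\end{cases}\tag{21}$$
The imaginary part of $\Lambda_{\theta/2}(\mathcal E+i\eta\Lambda-H)$ equals $\eta\sqrt c$. So $\mathbb G$ exists and $\|\mathbb G\|\le1/(\eta\sqrt c)\prec\lambda^{-2}$. It is equal to its transpose. Its restriction to the sample is
$$\big(\mathcal E+i\eta\Lambda_\theta-H_{\rm in}-P^\dagger\operatorname{diag}(\Sigma,\Sigma^\dagger)P\big)^{-1}.\tag{22}$$
Upper indices will refer to the two components.

**Lemma 4.** *For every realization of the disorder,*
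$$\sqrt v\,P\mathbb G^{12}P^\dagger\sqrt v=-\frac i2\sin\theta\;\frac{1-RR^\dagger}{c+(1-c)RR^\dagger}.\tag{23}$$

*Proof.* The matrix $\mathcal K=P(z-H_{\rm in})^{-1}P^\dagger$ has negative definite imaginary part. We can therefore write $\mathcal K^{-1}-\operatorname{Re}\Sigma=\frac12\sqrt v(\mathsf X+i\mathsf Y)\sqrt v$ with $\mathsf X$ Hermitian and $\mathsf Y>0$. Put $\mathsf A_\theta=\mathsf X+i+i\mathsf Y\cos\theta$. By (5) and (22),
$$R=1-2i\mathsf A_0^{-1},\qquad\sqrt v\,P\mathbb GP^\dagger\sqrt v=2\begin{pmatrix}\mathsf A_\theta&i\mathsf Y\sin\theta\\ i\mathsf Y\sin\theta&\mathsf A_\theta^\dagger\end{pmatrix}^{-1}.$$
The upper right block of the last expression is $-2i\sin\theta\,\mathsf B_\theta^{-1}$, where
$$\mathsf B_\theta=\mathsf A_\theta^\dagger\mathsf Y^{-1}\mathsf A_\theta+\mathsf Y\sin^2\theta=(\mathsf X-i)\mathsf Y^{-1}(\mathsf X+i)+\mathsf Y+2\cos\theta.$$
Now $\mathsf B_\theta=\mathsf B_0-4(1-c)$ and $1-RR^\dagger=4\mathsf B_0^{-1}$, which gives (23). ∎

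We need the following bounds on the $2\times2$ entries $\mathbb G_{\mathbf r\mathbf r'}$. They are proved in Appendix B. The idea of controlling fluctuations through such an $\ell^4$ bound is due to Black, Drogin and Hernández [3].

**Lemma 5.** *There is $b_0\in(0,1/40]$ such that, with $\delta=\lambda^{b_0}$,*
$$\langle\|\mathbb G_{\mathbf r\mathbf r'}\|^4\rangle\prec1,\qquad\sum_{\mathbf r'}\big\langle(1+V_{\mathbf r'}^2)\|\mathbb G_{\mathbf r\mathbf r'}\|^4\big\rangle\prec\lambda^{-2}\delta^{10},\qquad\langle\|P\mathbb GP^\dagger\|_1\rangle\prec n.\tag{24}$$
*The first bound also holds if the potential is set to zero at one site.*

The argument uses the three lengths in Table 1. They satisfy $m_0\ll Q\ll\lambda^{-2}\ll X\ll L$, where $\lambda^{-2}$ is the order of the mean free path.

| symbol | meaning | definition |
|---|---|---|
| $m_0$ | range of the sums in the Lax matrix | $\lceil K^3\rceil$ |
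| $Q$ | averaging window | $\lfloor\lambda^{-2}\delta^2\rfloor$ |
| $X$ | depth at which the lead is forgotten | $\lfloor\lambda^{-2}\delta^{-1}\rfloor$ |

*Table 1. Auxiliary length scales.*

### 3.2 The averaged equation of motion

Resample the potential at one site $\mathbf r'$ of the sample, and mark the resampled objects by a prime. Then
$$\mathbb G_{\mathbf r\mathbf r}-\mathbb G'_{\mathbf r\mathbf r}=\lambda(V_{\mathbf r'}-V'_{\mathbf r'})\,\mathbb G_{\mathbf r\mathbf r'}\mathbb G'_{\mathbf r'\mathbf r}.$$
By Cauchy–Schwarz and exchangeability, the mean square of this difference is at most $\lambda^2\langle(1+V_{\mathbf r'}^2)\|\mathbb G_{\mathbf r\mathbf r'}\|^4\rangle$. The Efron–Stein inequality [20] bounds a variance by the sum of these mean squares over $\mathbf r'$. So (24) gives $\langle\|\mathbb G_{\mathbf r\mathbf r}-\langle\mathbb G_{\mathbf r\mathbf r}\rangle\|^2\rangle\prec\delta^{10}$.

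Next let $\mathbf r$ lie in the sample, and let $\mathbb G^\circ$ be the Green function with $V_{\mathbf r}=0$. The resolvent identity gives
$$\mathbb G_{\mathbf r\mathbf r'}=\mathbb G^\circ_{\mathbf r\mathbf r'}+\lambda V_{\mathbf r}\mathbb G^\circ_{\mathbf r\mathbf r}\mathbb G^\circ_{\mathbf r\mathbf r'}+\lambda^2V_{\mathbf r}^2(\mathbb G^\circ_{\mathbf r\mathbf r})^2\mathbb G_{\mathbf r\mathbf r'}.$$
Multiply by $V_{\mathbf r}$, average, and replace $\mathbb G^\circ$ by $\mathbb G$ again. Using (24) and the variance bound, we get
$$\langle V_{\mathbf r}\mathbb G_{\mathbf r\mathbf r'}\rangle=\lambda\langle\mathbb G_{\mathbf r\mathbf r}\mathbb G_{\mathbf r\mathbf r'}\rangle+O_\prec(\lambda^2)=\lambda\langle\mathbb G_{\mathbf r\mathbf r}\rangle\langle\mathbb G_{\mathbf r\mathbf r'}\rangle+O_\prec(\lambda\delta^5).\tag{25}$$

Define the $2\times2$ matrices
$$g(x,x')=\langle\mathbb G_{(x,\mathbf y),(x',\mathbf y)}\rangle,\qquad\Phi(x)=i\eta\Lambda(x)-\lambda^2\,\mathbf 1_{x\ge1}\,g(x,x).$$
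They do not depend on $\mathbf y$, and they satisfy $g\prec1$ and $\Phi\prec\lambda^2$.

We average the identity $[H_0,\mathbb G]=[i\eta\Lambda-\lambda V,\mathbb G]$. By translation invariance, the transverse hopping commutes with $\langle\mathbb G\rangle$. Using (25) and its transpose, we obtain for $x,x'<L$
$$\begin{aligned}&g(x+1,x')+g(x-1,x')-g(x,x'+1)-g(x,x'-1)\\&\qquad=\Phi(x)g(x,x')-g(x,x')\Phi(x')+O_\prec(\lambda^2\delta^5).\end{aligned}\tag{26}$$

This equation forces $g$ to vary slowly along diagonals, at least on average. Put $h(x,x')=g(x+1,x'+1)-g(x,x')$.

**Lemma 6.** *For $|m|\le m_0+1$,*
$$\sum_{x=1}^X\|h(x,x-m)\|\prec X\delta^2.\tag{27}$$

*Proof.* The left-hand side of (26) equals $h(x,x'-1)-h(x-1,x')$, and the right-hand side is $O_\prec(\lambda^2)$. Hence
$$h(x,x-m)=\frac1Q\sum_{q=1}^Qh(x+q,x-m-q)+O_\prec(Q\lambda^2).$$
Bound each $h$ on the right by the norms of its two terms, and sum over $x$. At most $2X$ values $\xi$ of the first argument of $g$ occur. For each of them, Hölder's inequality and (24) give
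$$\frac1Q\sum_{q=1}^Q\|g(\xi,\xi-m-2q)\|\prec Q^{-1/4}(\lambda^{-2}\delta^{10})^{1/4}\prec\delta^2.$$
Since $Q\lambda^2\le\delta^2$, this proves (27). ∎

### 3.3 Lax form

The next step is suggested by a formal calculation. In the quasiclassical limit, (26) becomes an Eilenberger equation [21, 16],
$$iu\,\partial_x\mathcal Q_u=[\Phi,\mathcal Q_u],\qquad\Phi=i\eta\Lambda_\theta+i\Gamma_0\langle\mathcal Q_u\rangle_{\rm F}.$$
With $x$ read as time, this is a classical spin system of Gaudin type, like the one which governs BCS dynamics [22]. The matrix $\mathcal L=i\eta\Lambda_\theta+i\Gamma_0\langle\frac{iu}{s+iu}\mathcal Q_u\rangle_{\rm F}$ satisfies $\partial_x\mathcal L=-s^{-1}[\Phi,\mathcal L]$, so its determinant is conserved. We now prove a lattice version directly from (26).

Let $1/K\le s\le K$, and define $\alpha\in(0,1)$ by $\alpha^{-1}-\alpha=s$. Set
$$f_m=\frac{(-\alpha)^m}{\alpha+\alpha^{-1}}\quad(m\ge0),\qquad f_m=\frac{\alpha^{-m}}{\alpha+\alpha^{-1}}\quad(m\le0).$$
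These numbers satisfy
$$f_{m-1}-f_{m+1}+sf_m=\mathbf 1_{m=0},\qquad\sum_mf_me^{ikm}=\frac1{s+2i\sin k}.\tag{28}$$
The tail $|m|\ge m_0$ is negligible, and all sums over $m$ below are restricted to $|m|\le m_0$. Define the current and the Lax matrix by
$$j(x,x')=g(x+1,x')-g(x,x'+1),\qquad\mathcal L_\theta(x)=i\eta\Lambda_\theta-\lambda^2\sum_mf_m\,j(x,x-m).\tag{29}$$
Clearly $\mathcal L_\theta\prec\lambda^2$.

**Proposition 7.** *The determinant of the Lax matrix in the lead is almost independent of $\theta$:*
$$\det\mathcal L_\theta(-m_0)=\det\mathcal L_0(-m_0)+O_\prec(\lambda^4\delta).\tag{30}$$

*Proof.* We first show that the determinant is almost independent of $x$. The left-hand side of (26) also equals $j(x,x')-j(x-1,x'-1)$. Thus every increment $\mathcal L_\theta(x)-\mathcal L_\theta(x-1)$ with $x\le X$ is $O_\prec(\lambda^4)$.

For $m_0<x\le X$ we need more precision. Put $\tau(x)=\sum_mf_m\,g(x,x-m)$. We have
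$$j(x,x-m)=g(x,x-m-1)-g(x,x-m+1)+h(x,x-m-1).$$
Summing by parts with (28), and using (27), we find
$$\mathcal L_\theta(x)=\Phi(x)+s\lambda^2\tau(x)+e_1(x),\qquad\sum_{m_0<x\le X}\|e_1(x)\|\prec\lambda^2X\delta^2.$$
Moreover $\Phi(x)-\Phi(x-m)$ is $\pm\lambda^2$ times a sum of $|m|$ neighbouring terms $h(\xi,\xi)$. Those with $\xi\le X$ are controlled by (27), and the at most $m_0$ others are $O_\prec(1)$. So (26) gives
$$\mathcal L_\theta(x)-\mathcal L_\theta(x-1)=-\lambda^2[\Phi(x),\tau(x)]+e_2(x)=-\frac1s[\Phi(x),\mathcal L_\theta(x)]+e_3(x).\tag{31}$$
Here the sums of $\|e_2\|$ and $\|e_3\|$ over $m_0<x\le X$ are $O_\prec(\lambda^4X\delta^2)=O_\prec(\lambda^2\delta)$.

The differential of $\det$ at a matrix $\mathcal L$ vanishes on every commutator $[\Phi,\mathcal L]$. The terms quadratic in the increments contribute $O_\prec(X\lambda^8)$ in total, and the steps with $|x|\le m_0$ contribute $O_\prec(\lambda^6)$. Therefore
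$$\det\mathcal L_\theta(x)=\det\mathcal L_\theta(-m_0)+O_\prec(\lambda^4\delta),\qquad m_0<x\le X.\tag{32}$$

It remains to compare the angles $\theta$ and $0$ deep inside the sample. Let $U$ be a rotation of $\mathbb C^2$ with $U\sigma_3U^{-1}=\Lambda_\theta$. Take (22) at angle $0$ and conjugate it by $U$. The result differs from (22) at angle $\theta$ only through the boundary term. The difference of the two inverses thus has rank at most $2n$, and hence trace norm $O_\prec(n\lambda^{-2})$.

The trace norm dominates the sum of the norms of the entries along any shifted diagonal. After averaging and dividing by $n$, we obtain
$$\sum_{m_0<x\le X}\|\mathcal L_\theta(x)-U\mathcal L_0(x)U^{-1}\|\prec1.$$
For at least one $x$ the summand is $O_\prec(1/X)=O_\prec(\lambda^2\delta)$. Applying (32) at this $x$, for both angles, proves (30). ∎

### 3.4 The Lax matrix in the lead

The average $\langle\mathbb G\rangle$ is diagonal in the transverse momentum. For $x,x'\le1$ its components are
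$$\langle\mathbb G\rangle_p(x,x')=\mathbb F_p(x-x')-\mathbb F_p(2-x-x')+Z_p^{1-x}\langle\mathbb G\rangle_p(1,1)\,Z_p^{1-x'}.$$
Here $Z_p=\operatorname{diag}(\zeta_p,\bar\zeta_p)$, and $\mathbb F_p$ is the diagonal matrix formed by the Green functions of the clean infinite wire at $z$ and $\bar z$. Also $g=\frac1n\sum_p\langle\mathbb G\rangle_p$. The matrix $\mathcal L_\theta(-m_0)$ involves only such values of $x,x'$.

*Diagonal entries.* A function of $x+x'$ carries no current, so only $\mathbb F_p(x-x')$ contributes. The free Green function decays exponentially on the scale $1/\eta\ll W$. By Poisson summation we may replace the sum over $p$ by an integral, with negligible error. Then (28) and the symmetry $u\to-u$ give
$$\mathcal L_\theta^{11}=\overline{\mathcal L_\theta^{22}}=i\eta\cos\theta-\lambda^2I,\qquad I=\int\frac{d\mathbf k}{(2\pi)^d}\,\frac{u^2}{u^2+s^2}\,\frac1{z-e(\mathbf k)}.\tag{33}$$
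The number $I$ does not depend on $\theta$. Since $E$ is not critical, $\nu T(s)$ is a Lipschitz function of the energy near $E$, with constant $O_\prec(1)$. Hence
$$-\lambda^2\operatorname{Im}I=\Gamma_0T(s)+O_\prec(\lambda^4).$$

*Off-diagonal entries.* Let
$$a_p=\Big\langle\Big(\frac{1-RR^\dagger}{c+(1-c)RR^\dagger}\Big)_{pp}\Big\rangle\in[0,1/c],\qquad\text{so that}\qquad\frac1n\sum_pa_p=J(c).$$
Lemma 4 and the identity $\bar\zeta_p-\zeta_p=iv_p$ give
$$j^{12}(x,x')=\frac{\sin\theta}{2n}\sum_pa_p\,\zeta_p^{-x}\,\bar\zeta_p^{\,-x'},\qquad x,x'\le0.\tag{34}$$
Since $\mathbb G$ is symmetric, $j^{21}(x,x')=-j^{12}(x',x)=-\overline{j^{12}(x,x')}$. It follows that $\mathcal L_\theta^{21}=-\overline{\mathcal L_\theta^{12}}$.

We split the modes into two groups. For those with $v_p<\lambda$, equations (23) and (24) give
$$\frac{\sin\theta}n\sum_{v_p<\lambda}a_p\le\frac{2\lambda}n\langle\|P\mathbb GP^\dagger\|_1\rangle\prec\lambda.$$
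For those with $v_p\ge\lambda$, the imaginary part of (4) gives $|\zeta_p|^{-2}-1=2\eta/v_p\prec\lambda$. Writing $\zeta_p=|\zeta_p|e^{-ik}$ and using (28), we get
$$\sum_mf_m\,\zeta_p^{m_0}\,\bar\zeta_p^{\,m_0+m}=\frac1{s+iv_p}+O_\prec(\lambda).$$
Combining the two groups,
$$\mathcal L_\theta^{12}=i\eta\sin\theta\,A(s)+O_\prec(\lambda^3),\qquad A(s)=1+\frac{\lambda^2}{2\eta n}\sum_p\frac{a_p}{v_p-is}.\tag{35}$$

Now insert (33) and (35) into Proposition 7. The term $\lambda^4(\operatorname{Re}I)^2$ cancels, leaving
$$(\eta\cos\theta+\Gamma_0T)^2+\eta^2\sin^2\theta\,|A|^2=(\eta+\Gamma_0T)^2+O_\prec(\lambda^4\delta).$$
If in addition $c\le1-1/K$, we can divide by $\eta^2\sin^2\theta=4\eta^2c(1-c)$. This yields the central relation
$$|A(s)|^2=1+\frac{\Gamma_0T(s)}{c\,\eta}+O_\prec(\delta).\tag{36}$$
Its main term depends on $c$ and $\eta$ only through their product.

### 3.5 Mean of the regularized logarithm

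Equation (36) is a scalar Wiener–Hopf factorization, of the type which defines Chandrasekhar's $H$-function [23]. We need only one coefficient of the factor $A$.

**Proposition 8.** *Under (20), the difference $J(c)-4\pi\eta\,\mathcal N(c\eta)$ is small.*

*Proof.* Since $a_p\ge0$ and $v_p>0$, the rational function $A$ is holomorphic with $\operatorname{Re}A\ge1$ in $\operatorname{Im}s\ge0$. At infinity,
$$\ln A(s)=\frac{i\lambda^2J(c)}{2\eta s}+O(s^{-2}).$$
Integrate $\ln A$ around a large half-disc, take real parts, and use $|A(-s)|=|A(s)|$ on the real axis. The result is
$$\int_0^\infty\ln|A(s)|^2\,ds=\frac{\pi\lambda^2}{2\eta}J(c).\tag{37}$$

First let $c\le1-\lambda^{b'}$, and apply (36) with $K'=K\lambda^{-b'}$ in place of $K$. On $[1/K',K']$ we may then replace the integrand by $\ln(1+\Gamma_0T/(c\eta))$, with total error at most $(K')^C\delta$. This error is small if $b'$ is small enough.

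Both integrands are nonnegative. They are bounded by $2\ln(1+K^C/s)$, and also by $K^C/s^2$. For the latter bound we use $\operatorname{Re}(v_p-is)^{-1}\le2/s^2$ and $T\le4/s^2$. The contributions from $s<1/K'$ and $s>K'$ are therefore small. Comparing (37) with (10) proves the claim for these $c$.

Finally, both $J(c)$ and $4\pi\eta\,\mathcal N(c\eta)$ have $c$-derivatives bounded by $C/c^2$. This extends the claim to $1-\lambda^{b'}\le c\le1$. ∎

Appendix C shows that $\operatorname{Var}F_c\prec\lambda$. Integrating Proposition 8 from $c$ to $1$, where $F_1=0$, we conclude that
$$\Big\langle\Big|F_c+4\pi\int_{c\eta}^\eta\mathcal N(\Gamma)\,d\Gamma\Big|\Big\rangle\quad\text{is small}.\tag{38}$$

*Proof of Theorem 2.* Take $K=\ln(1/\lambda)$. By the last expression in (10), statement (38) gives (13) for the functions $\psi_c(r)=\ln(1-(1-c)(1-r))$ with fixed $c\in(0,1]$. Differentiating in $c$ at $c=1$ shows that their closed linear span contains every positive power of $1-r$. It therefore contains every continuous function vanishing at $1$. Both sides of (13) are uniformly bounded functionals in the supremum norm, so (13) follows. The choice $\psi=1-r$ gives (14). ∎

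### 3.6 Resonance density in the thick slab

*Proof of Theorem 1.* We claim that
$$\Big\langle\Big|\tilde F(z)+4\pi\int_0^\eta\mathcal N(\Gamma)\,d\Gamma\Big|\Big\rangle\quad\text{is small}.\tag{39}$$
Take $c=\lambda^{b'}$. We choose $b'>0$ so small that the errors in Proposition 8 and in (38), applied with $K\lambda^{-b'}$ in place of $K$, remain small.

Since $T(s)\le4/s^2$, equation (10) gives $\Gamma\mathcal N(\Gamma)\le C\sqrt\Gamma/\lambda$. Thus $\int_0^{c\eta}\mathcal N\le C\sqrt{cK}$ is small. In view of (38), it suffices to show that $\langle|\tilde F-F_c|\rangle$ is small.

Let $t_a$ and $\tilde t_a$ be the ordered singular values of $R$ and $\tilde R$. Write $\mathbb E$ and $\mathbb P$ for the joint average and probability over the disorder and a uniformly chosen index $a$. Mirsky's inequality, (18), and (24) at $\theta=0$ give
$$\mathbb E|t_a-\tilde t_a|\prec\lambda^{1/2}.\tag{40}$$
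We may therefore replace $t_a$ by $\tilde t_a$ in $F_c$. What remains is to bound
$$\mathbb E\big|\ln(c+(1-c)\tilde t_a^2)-\ln\tilde t_a^2\big|=\mathbb E\big|\ln(1-c+c\,\tilde t_a^{-2})\big|.$$
The quantity being averaged is at most $2\sqrt c$ when $\tilde t_a>c^{1/4}$, and at most $2\ln(1/\tilde t_a)$ otherwise.

To control the second case, put $c_1=4\sqrt c\le1/2$. By (19) and Proposition 8,
$$\mathbb P(t_a\le2c^{1/4})\le4c_1J(c_1)\le C\sqrt{c_1K}+\text{small}.$$
Together with (40), this shows that $\mathbb P(\tilde t_a\le c^{1/4})$ is small. Lemma 3 gives $\mathbb E\ln_+^2(1/\tilde t_a)\le C\ln^2(1/\lambda)\prec1$. The Cauchy–Schwarz inequality now proves (39).

Write $\xi=\xi_1+i\xi_2$. By (17),
$$\frac1n\sum_j\varphi\Big(\frac{\mathcal E_j-E}\gamma,\frac{\Gamma_j}\gamma\Big)=\frac1{4\pi}\int\Delta\varphi(\xi)\,\tilde F(E+\gamma\xi)\,d^2\xi.$$
For small $\lambda$ and $\xi\in\operatorname{supp}\varphi$, the point $z=E+\gamma\xi$ satisfies (20) with $K=\lambda^{-2\epsilon}$. Choose $\epsilon\le\epsilon_0/2$ so small that the bound $K^C\lambda^b$ in (39) is at most $\lambda^{2\epsilon}$. We may then replace $\tilde F$ by $-4\pi\int_0^\eta\mathcal N$, with mean error at most $\|\Delta\varphi\|_{L^1}\lambda^{2\epsilon}$. Two integrations by parts, together with $\rho=-\mathcal N'$, give (11). ∎

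## 4. Conclusions

We have obtained the counterpart, in every dimension $d\ge2$, of the one-dimensional formula of [5] for a semi-infinite sample. Within the range of Theorem 1, the law of the disorder enters only through its variance. The lattice enters only through $\nu$ and the distribution of the normal velocity on the Fermi surface.

The closed form comes from (36). Although the averaged equation is nonlinear, its conserved quantity shows that regularizing the logarithm has the same effect as rescaling the absorption rate. This also explains the sum rule (14).

Several regimes remain outside the proof. The exponent $\epsilon$ is small and has not been optimized. In particular, we do not reach the very narrow resonances for which localization should matter in two dimensions. For slabs of finite optical thickness, the comparison in Proposition 7 no longer determines the conserved quantity. Finally, the Lax form uses the fact that the self-energy does not depend on the direction of motion, so the argument does not apply to spatially correlated disorder.

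## Appendix A. Small singular values

We prove Lemma 3 by Wegner's averaging argument [24], which applies here because of time-reversal symmetry.

Let $\mathsf M=\mathcal G^{-1}-iw^2$. In the site basis $\mathsf M$ is complex symmetric, since $\Sigma$ and $w^2$ are even in $p$. By the Schur complement formula, $\mathsf M=\mathsf M_0-\lambda V|_{x=1}$, where $\mathsf M_0$ does not depend on the potential in the first layer.

For $t>0$ consider
$$\begin{pmatrix}-it&\mathsf M\\ \mathsf M^\dagger&-it\end{pmatrix}^{-1}.$$
Because $\mathsf M^\dagger\mathsf M=\overline{\mathsf M\mathsf M^\dagger}$, its $2\times2$ block at a site $\mathbf r$ has equal diagonal entries. The block has the form
$$\begin{pmatrix}i\chi&\omega\\ \bar\omega&i\chi\end{pmatrix},\qquad\chi=\Big(\frac t{\mathsf M\mathsf M^\dagger+t^2}\Big)_{\mathbf r\mathbf r}>0.$$
By the Schur complement formula again, the inverse of this block is
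$$\begin{pmatrix}-i\beta&\xi-\lambda V_{\mathbf r}\\ \bar\xi-\lambda V_{\mathbf r}&-i\beta\end{pmatrix},$$
where $\beta>0$ and $\xi\in\mathbb C$ do not depend on $V_{\mathbf r}$. Hence $\chi=\beta/(\beta^2+|\xi-\lambda V_{\mathbf r}|^2)$, and the bounded density of $V_{\mathbf r}$ gives $\langle\chi\rangle\le C/\lambda$. Summing over $\mathbf r$, we see that $\mathsf M$ has on average at most $Cnt/\lambda$ singular values in $[0,t]$.

Finally, $\tilde R^{-1}=1+iw\mathsf M^{-1}w$ and $\|w\|\le C$. For $t\le1/2$, the number of singular values of $\tilde R$ in $[0,t]$ is therefore at most that of $\mathsf M$ in $[0,Ct]$. For $t>1/2$ the lemma is trivial. ∎

## Appendix B. Resolvent bounds

We prove Lemma 5. The strategy is that of [3]: restriction-type estimates for $H_0$ are transferred to the random resolvent. Put
$$\eta_0=K^4\lambda^2,\qquad\Theta=|H_0-E-i\eta_0|^{-1}.$$

**The free kernel.** We use the following fact [25, Ch. VIII, §3.2]. If a real-analytic hypersurface has no open piece in an affine hyperplane, then it is of finite type. Every smooth compactly supported measure on it then has Fourier transform $O(|\mathbf r|^{-\kappa})$ for some $\kappa\in(0,1]$. The bound comes from van der Corput's lemma and is uniform under small smooth deformations.

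The Fermi surface satisfies this hypothesis. Otherwise, by analyticity, $e$ would equal $E$ on a whole hyperplane. There the coordinates $k_j$ obey just one linear relation. Their cosines can then sum to a constant only if $d=2$ and $k_1\pm k_2\equiv\pi$, which gives the excluded critical value $E=0$.

Integrating over nearby energy surfaces, we find that on $\mathbb Z^d$ the kernel of $\Theta$ is bounded by $C\ln(1/\eta_0)(1+|\mathbf r|)^{-\kappa}$. The remaining energies contribute a uniformly smooth symbol. Shifting a momentum contour by $i\eta_0/C$ shows that the kernel is also bounded by $C\eta_0^{-1}e^{-\eta_0|\mathbf r|/C}$.

The kernel in our geometry is obtained by periodization and one reflection. Images at transverse distance at least $W/2$ are negligible. Up to negligible terms, therefore,
$$|\Theta_{\mathbf r\mathbf r'}|\le CK(1+\operatorname{dist}(\mathbf r,\mathbf r'))^{-\kappa}.$$

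As in the Tomas–Stein argument, split the kernel at distance $\lambda^{-1/(2d)}$. The near part has norm $O_\prec(\lambda^{-1/2})$ on $\ell^2$, and hence also from $\ell^{4/3}$ to $\ell^4$. The far part has norm $O_\prec(\lambda^{\kappa/(2d)})$ from $\ell^1$ to $\ell^\infty$, and $O_\prec(\lambda^{-2})$ on $\ell^2$. Riesz–Thorin interpolation gives
$$\|\Theta^{1/2}\|_{2\to4}^4=\|\Theta\|_{4/3\to4}^2\prec\lambda^{-2}\delta^{10},\qquad b_0=\frac\kappa{20d}.\tag{B.1}$$

**A potential supported on at most $\lambda^{-C}$ sites.** Write
$$\lambda\Theta^{1/2}V\Theta^{1/2}=\sum_{\mathbf r}V_{\mathbf r}A_{\mathbf r},\qquad A_{\mathbf r}=\lambda\Theta^{1/2}|\mathbf r\rangle\langle\mathbf r|\Theta^{1/2}.$$
These operators act on a space of dimension $N\le\lambda^{-C}$, and
$$\sigma^2:=\Big\|\sum_{\mathbf r}A_{\mathbf r}^2\Big\|\le CK\lambda^2\|\Theta\|\le CK^{-3}.$$
For independent sub-Gaussian coefficients, the matrix tail bound [26, Corollary 3.7] states that
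$$\operatorname{Prob}\Big(\Big\|\sum_{\mathbf r}V_{\mathbf r}A_{\mathbf r}\Big\|\ge t\Big)\le2Ne^{-t^2/(C\sigma^2)}.$$
Outside an event of negligible probability we thus have $\|\lambda\Theta^{1/2}V\Theta^{1/2}\|\le1/2$, and also $\max|V_{\mathbf r}|\le K$.

The operator $\Theta^{1/2}(E+i\eta_0-H_0)\Theta^{1/2}$ is unitary. So outside this event
$$G_1:=(E+i\eta_0-H)^{-1}=\Theta^{1/2}B_1\Theta^{1/2},\qquad\|B_1\|\le2.$$
With $Y=\mathbb G^{-1}-G_1^{-1}\prec\lambda^2$, the resolvent identity reads $\mathbb G=G_1-G_1YG_1+G_1Y\mathbb GYG_1$. Since $\Theta$ and $\mathbb G$ are both $O_\prec(\lambda^{-2})$, we obtain
$$\mathbb G=\Theta^{1/2}B\,\Theta^{1/2},\qquad B\prec1.\tag{B.2}$$

Together with $\Theta_{\mathbf r\mathbf r}\prec1$ and (B.1), this gives the first two bounds in (24). The exceptional event is harmless because $\|\mathbb G\|\prec\lambda^{-2}$ always holds. For sets $S,S'$ of at most $\lambda^{-C}$ sites, (B.2) also gives, outside that event,
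$$\|\mathbf 1_{S'}\mathbb G\mathbf 1_S\|_1\le\|\mathbf 1_{S'}\Theta^{1/2}\|_{\rm HS}\,\|B\|\,\|\Theta^{1/2}\mathbf 1_S\|_{\rm HS}\prec\sqrt{|S||S'|}.\tag{B.3}$$

**Samples of arbitrary size.** We use the Combes–Thomas argument [27]. If $\phi$ is bounded and $1$-Lipschitz, conjugation by $e^{a\phi}$ changes $\mathbb G^{-1}$ by $O(a)$ in norm. Taking $a=\eta\sqrt c/C$ gives, for every potential,
$$\|\mathbb G_{\mathbf r\mathbf r'}\|\le\frac2{\eta\sqrt c}\,e^{-a\operatorname{dist}(\mathbf r,\mathbf r')}.\tag{B.4}$$
By (B.4) and the resolvent identity, deleting the potential at sites farther than $\lambda^{-3}$ from $\mathbf r$ changes the column $\mathbb G|\mathbf r\rangle$ negligibly, in every fixed moment of its $\ell^2$ norm. The entries of the column at such distances are themselves negligible. This proves the first two bounds in (24) for all $W$ and $L$. The same proof applies when the potential vanishes at one site.

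For the third bound, cut the first layer into boxes $S$ with sides comparable to $\lambda^{-3}$. Let $S'$ be the $\lambda^{-3}$-neighbourhood of $S$ in that layer, so that $|S'|\le C|S|$. By (B.3) and the localization just described, $\langle\|P\mathbb G\mathbf 1_S\|_1\rangle\prec|S|$. Summing over the boxes completes the proof. ∎

## Appendix C. Fluctuations of the regularized logarithm

For a site $\mathbf r$ of the sample, put $q_{\mathbf r}=\|\sqrt v\,PG|\mathbf r\rangle\|^2$. The identities (15) give
$$q_{\mathbf r}\le2|G_{\mathbf r\mathbf r}|\le\frac2\eta,\qquad\sum_{\mathbf r}q_{\mathbf r}\le\frac n{2\eta}.$$
Resampling $V_{\mathbf r}$ changes $R$ by a rank-one matrix of trace norm $\lambda|V_{\mathbf r}-V'_{\mathbf r}|\sqrt{q_{\mathbf r}q'_{\mathbf r}}$. Arguing as in Sec. 3.2, with the Mirsky and Efron–Stein inequalities, we find
$$\operatorname{Var}F_c\le\frac{\lambda^2}{c\,n^2}\sum_{\mathbf r}\big\langle(1+V_{\mathbf r}^2)\,q_{\mathbf r}^2\big\rangle.$$
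By (B.4), $\sum_{\mathbf r}\sup_Vq_{\mathbf r}^2\le n\lambda^{-C}$, so the events $|V_{\mathbf r}|>K$ contribute negligibly. The rest is $O_\prec(\lambda^2/(n\eta^2))$. Since $n\ge\lambda^{-3}$, we conclude that $\operatorname{Var}F_c\prec\lambda$. ∎
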